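# THE COMPUTATIONAL CURSE OF DIMENSIONALITY FOR DISTRIBUTIONAL POLICY EFFECTS

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper shows that the curse of dimensionality in estimating a counterfactual distribution can be purely computational. Suppose that each individual's outcome is an additive, $s$-smooth function of $d$ exogenous covariates, that heterogeneity is otherwise unrestricted, and that the policy has bounded overlap. For $s>1/2$, the counterfactual distribution can be estimated at rate $n^{-1/2}$ in Wasserstein distance, in every dimension. Under the standard conjecture that noisy $d$-XOR is hard, no polynomial-time estimator has a rate exponent above $2s/d$ when $d>4s$. For $s\le1$ and even $d$, a semidefinite program attains this exponent for the generalized Lorenz curve. For $2\le s\le d/2$ we prove, with no conjecture, that neither U-statistics of subpolynomial order nor estimators based on polynomially many moments can exceed the exponent $s/d$. In a Fourier distance, this exponent is attained without using additivity at all. In the norm-bounded linear random coefficient model the gap is exponential, provided that learning parity with noise takes nearly exponential time.

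JEL Classification: C14, C21, C63

Keywords: *Counterfactual Distribution, Nonseparable Model, Random Coefficients, Balancing Weights, Computational Lower Bounds*

## 1 Introduction

Let an outcome be generated by the nonseparable model
$$Y=m(X,\varepsilon),\tag{1.1}$$
where $X$ contains $d$ covariates and $\varepsilon$ collects everything that is unobserved about an individual. A policy replaces $X$ by $X^*$, and hence $Y$ by $Y^*=m(X^*,\varepsilon)$. The task is to estimate the distribution of $Y^*$. It underlies wage decompositions (DiNardo, Fortin, and Lemieux 1996) and the analysis of how policies affect poverty and inequality.

Rothe (2010) gave a fully nonparametric estimator that converges at rate $n^{-1/2}$ and is quick to compute, and concluded that it escapes the curse of dimensionality. His theorem requires more than $d$ derivatives of the conditional distribution function and of the covariate densities. The usual way to avoid smoothness that grows with $d$ is to impose structure, and the classical structure is additivity (Stone 1985). We impose it on each individual separately:
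$$m(x,\varepsilon)=m_1(x_1,\varepsilon)+\dots+m_d(x_d,\varepsilon).\tag{1.2}$$
Each component has smoothness $s$, and the distribution of $\varepsilon$ is arbitrary. This is the nonparametric version of the random coefficient model. We ask whether it permits estimators that are both root-$n$ consistent and feasible to compute.

Statistically, additivity removes the curse. If $s>1/2$ and overlap is bounded, the distribution of $Y^*$ is root-$n$ estimable in Wasserstein distance for every $d$. Its mean is root-$n$ estimable in polynomial time. Our main results show that for the distribution, the curse returns once computation is limited. Table 1 gives the exponents $e$ in the rates $n^{-e}$.

*Table 1: Rate exponents in the Fourier distance of Section 2.2, for even $d>\max(4,2s)$*

| Smoothness | Unlimited computing | Attained in polynomial time | Cannot be improved by |
|---|---|---|---|
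| $1/2<s\le1$ | $1/2$ | $2s/d$ | classes I, II, III |
| $1<s<2$ | $1/2$ | $2/d$ | classes II, III |
| $s\ge2$ | $1/2$ | $s/d$ | classes II, III |

Class I contains all polynomial-time estimators, and the bound for it rests on the noisy XOR conjecture. Class II contains U-statistics of order $n^{o(1)}$. Class III contains estimators that use polynomially many adaptively chosen moments. The bounds for classes II and III are unconditional. For class I and $s>1$ we prove the weaker bound $2s/d$, when $d>4s$.

With twenty covariates and Lipschitz responses, for example, halving the error takes four times as much data under unlimited computing. In polynomial time it takes about a thousand times as much. For $s\ge2$, the estimator in the table makes no use of additivity, so within class III the assumption does not improve the exponent at all.

For the linear random coefficient model with bounded norms and growing dimension we find a wider gap. The rate $n^{-1/2}\log n$ is attainable. Under a conjecture on learning parity with noise, the best polynomial-time rate is essentially $1/\log n$.

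To our knowledge, these are the first computational lower bounds for counterfactual distributions in model (1.1). Stock (1989), Rothe (2010), and Chernozhukov, Fernández-Val, and Melly (2013) establish root-$n$ results under smoothness or semiparametric restrictions on the regression function or conditional distribution. For means, Robins, Tchetgen Tchetgen, Li, and van der Vaart (2009) give information-theoretic lower bounds. Holzmann and Meister (2024) attain $n^{-1/2}+n^{-s/d}$ for means without smooth densities. Bhattacharya and Sen (2025) prove hardness of treatment effect computation under network interference, a source of difficulty that is absent here.

We borrow several ideas. Our estimators use balancing weights, analysed by comparison with the true density ratio as in Kallus (2020) and Hirshberg, Maleki, and Zubizarreta (2019). The semidefinite relaxation follows Srebro and Shraibman (2005) and Alon and Naor (2006). Average-case conjectures were used for statistical lower bounds by Berthet and Rigollet (2013). Noisy parities were used for halfspaces by Kalai, Klivans, Mansour, and Servedio (2008), and for tensor completion by Barak and Moitra (2016). We conceal the components of (1.2) by additive secret sharing, in the spirit of Feige, Kilian, and Naor (1994). Hidden periodic signals appear in Bruna, Regev, Song, and Tang (2021), and the effect of large alphabets on noisy equations is studied by Kocurek and Manohar (2025). The new steps are the embedding of such problems in smooth heterogeneous populations, and a bound on all moments of a random oscillatory integral (Lemma 2).

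Section 2 sets out the model and the estimators. Section 3 contains the main results, Section 4 treats linear random coefficients, and Section 5 concludes. Proofs are in the Appendix.

## 2 Modelling Framework and Estimation Approach

### 2.1 Model

We observe $Z_i=(Y_i,X_i,X_i^*)$ for $i=1,\dots,n$. The vectors $X$ and $X^*$ lie in $[0,1]^d$, where $d\ge3$ is fixed, and have laws $P$ and $P^*$.

**Assumption 1.** *The triples $(X_i,X_i^*,\varepsilon_i)$ are i.i.d., and $\varepsilon$ is independent of $(X,X^*)$. The ratio $\alpha=dP^*/dP$ exists and is at most $A$, a known constant with $A\ge3$.*

The dependence between $X$ and $X^*$ is unrestricted. Thus $X^*$ may come from another population, or may be a known transformation of $X$.

Let $\underline s$ be the largest integer strictly below $s>0$. The Hölder ball $\mathcal H(s,L)$ contains the functions whose derivatives of orders $0,\dots,\underline s$ are bounded by $L$, and whose derivatives of order $\underline s$ are $(s-\underline s)$-Hölder with constant $L$.

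**Assumption 2.** *Equation (1.2) holds, and $m_j(\cdot,e)\in\mathcal H(s,1)$ for all $j$ and $e$.*

Outcomes then lie in $\mathcal Y=[-d,d]$. The *non-additive model* is the larger model that requires only $m(\cdot,e)\in\mathcal H(s,d)$ on $[0,1]^d$. Constants $c,C>0$ depend on $d$, $A$ and the smoothness indices, and may change between lines.

### 2.2 Objects of Interest

Let $F^*$ be the distribution function of $Y^*$. The distribution of $Y$ is estimable at rate $n^{-1/2}$, so estimating a policy effect comes down to estimating $F^*$. We measure the error $G=\hat F-F^*$ by
$$\|G\|_W=\int_{\mathcal Y}|G|,\qquad \|G\|_F=\sup_{\tau\in\mathbb R}\Big|\int_{\mathcal Y}e^{i\tau y}G(y)\,dy\Big|,\qquad \|G\|_L=\sup_{y\in\mathcal Y}\Big|\int_{-d}^yG\Big|.$$

For distribution functions, the first is the Wasserstein distance, which equals the integrated error in the quantile function. The third is the largest error in the poverty gap $\mathbb E(y-Y^*)_+$, the function on which tests of second-order stochastic dominance are based. Its convex conjugate is the generalized Lorenz curve, so $\|G\|_L$ is also the largest error in that curve. The second, a Fourier distance, lies essentially between the other two. If $|G|\le1$ and $n\ge2$, then
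$$\max(\|G\|_L,\|G\|_F)\le\|G\|_W\le2d\sup|G|,\qquad \|G\|_L\le C(\|G\|_F\log n+n^{-1}).\tag{2.1}$$
Upper bounds in $\|\cdot\|_F$ therefore carry over to generalized Lorenz curves. Lower bounds carry over to the quantile function and the distribution function.

An estimator *attains the exponent $e$* if its worst-case risk is $O(n^{-e+\eta})$ for every $\eta>0$.

### 2.3 Identification

Write $F(y,x)=\Pr(m(x,\varepsilon)\le y)$. Under Assumption 1 this is the conditional distribution function of $Y$, and $F^*(y)=\int F(y,x)\,dP^*(x)$ is identified (Rothe 2010, Proposition 1). Assumption 2 makes the conditional mean additive in $x$. It does not make $F(y,\cdot)$ additive, because the components of (1.2) may be dependent.

### 2.4 Estimation

We use reweighted empirical distribution functions,
$$\hat F_w(y)=\frac1n\sum_{i=1}^nw_i\mathbb I\{Y_i\le y\},\qquad w\in\mathcal W=\Big\{w\in[0,A]^n:\sum_iw_i=n\Big\}.$$
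The *imbalance* of a function $g$ is $\Delta_w(g)=n^{-1}\sum_i\{w_ig(X_i)-g(X_i^*)\}$. The weights minimize one of three convex criteria over $\mathcal W$.

*Exhaustive balance.* Let $B_0(w)=\sup|\Delta_w(\phi\circ m)|$. The supremum runs over additive $m$ with components in $\mathcal H(s,1)$, and over 1-Lipschitz $\phi$ with $\phi(d)=0$.

*Two-way balance.* Put $s_1=\min(s,1)$ and $d_1=\lceil d/2\rceil$. Let $M_\ell(w)$ be the matrix with entries $\Delta_w(\mathbb I_{R\times R'})$. Here $R$ and $R'$ are dyadic cubes of side $2^{-\ell}$ in the first $d_1$ and the last $d-d_1$ coordinates. Let $\mathrm{SDP}(M)$ be the maximum of $\sum M_{R,R'}\langle a_R,b_{R'}\rangle$ over unit vectors $a_R,b_{R'}$. Define
$$B_1(w)=\sum_{\ell=1}^{J_1}2^{-\ell s_1}\,\mathrm{SDP}(M_\ell(w)),\qquad J_1=\lceil d_1^{-1}\log_2n\rceil.$$
Each matrix has $O(n)$ rows and columns.

*Local balance.* Here we take $s\le d$, replacing $s$ by $d$ otherwise. Let $\phi_\tau(v)=\int_v^de^{i\tau y}dy$, which is 1-Lipschitz on $\mathbb R$, and let $C_0$ be a large constant. For a dyadic cube $Q$ of side $2^{-\ell}$, let $\mathcal G_Q$ contain the real and imaginary parts of
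$$\mathbb I_Q\cdot(\phi_\tau\circ p-\phi_\tau\circ p'),$$
truncated at $\pm C_02^{-\ell s}$. The frequency $\tau$ ranges over $n^{-1}\mathbb Z\cap[-n,n]$. The polynomials $p,p'$ have degree at most $\underline s$ and coefficients in $n^{-1}\mathbb Z\cap[-C_0,C_0]$. Define
$$B_2(w)=\sum_{\ell=0}^{J_2}\ \sum_{Q\text{ of side }2^{-\ell}}\ \max_{g\in\mathcal G_Q}|\Delta_w(g)|,\qquad J_2=\lceil d^{-1}\log_2n\rceil.$$

Minimizing $B_1$ is a semidefinite program, by duality, and minimizing $B_2$ is a linear program. Both have size polynomial in $n$, and we solve them to accuracy $1/n$. The degree of the polynomial for $B_2$ depends on $d$ and $s$, so that estimator is a theoretical benchmark.

## 3 Asymptotic Properties

### 3.1 Assumptions and Preliminaries

We formalize limited computation in three ways.

**I.** A *polynomial-time estimator* is a randomized algorithm that reads the data to $O(\log n)$ binary digits, runs in time polynomial in $n$, and returns a discrete distribution on $\mathcal Y$.

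**II.** A *U-statistic of order $K$* is an estimator $\hat F(y)$ that is a sum of square-integrable terms, each depending on $y$ and on at most $K$ observations. The terms are otherwise arbitrary and may change with $n$.

**III.** A *moment-based estimator* chooses polynomially many bounded functions $f$ of one observation, each in light of the earlier answers. For each it receives a number within one standard error, $\{\operatorname{Var}f(Z)/n\}^{1/2}$, of $\mathbb Ef(Z)$. Its risk is the worst case over such answers.

Classes II and III are versions of the low-degree and statistical query models (Kearns 1998; Feldman, Grigorescu, Reyzin, Vempala, and Xiao 2017; Wein 2025). Neither contains all polynomial-time algorithms.

A lower bound for class I needs a conjecture. In the *noisy $d$-XOR problem* one sees independent pairs $(q,\zeta)$, with $q$ uniform on $\{1,\dots,D\}^d$. Under the null, $\zeta$ is an independent fair sign. Under the alternative there are hidden fair signs $z_{j,l}$, and $\zeta$ equals $\prod_jz_{j,q_j}$, flipped with probability $1/4$.

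**Assumption 3.** *For every $\eta>0$, no randomized algorithm that runs in time polynomial in $D$ and uses at most $D^{d/2-\eta}$ pairs distinguishes the two cases with error probabilities tending to zero.*

This is a standard conjecture going back to Feige (2002) and Alekhnovich (2003). Feldman, Perkins, and Vempala (2018) give evidence for the threshold. It is usually stated for random $d$-subsets of a single pool of variables. That version implies ours, since a constant fraction of such subsets takes one variable from each of $d$ equal blocks.

The upper bounds use the following fact. Write $b_w(y)=\Delta_w(F(y,\cdot))$, and let $\alpha$ also denote the vector $(\alpha(X_i))_{i\le n}$.

**Proposition 1.** *Let Assumption 1 hold, with outcomes in $\mathcal Y$. Suppose $B$ depends only on the covariates and satisfies $|B(w)-B(w')|\le Ln^{-1}\sum_i|w_i-w_i'|$. If $\hat w$ minimizes $B$ over $\mathcal W$ to within $1/n$, then for each of the three norms*
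$$\mathbb EB(\hat w)\le\mathbb EB(\alpha)+C(1+L)n^{-1/2},\qquad \mathbb E\|\hat F_{\hat w}-F^*\|\le\mathbb E\|b_{\hat w}\|+Cn^{-1/2}.$$

### 3.2 Main Results

The first theorem is the statistical benchmark.

**Theorem 1.** *Let Assumptions 1 and 2 hold with $s>1/2$. Exhaustive balance gives $\mathbb E\|\hat F-F^*\|_W\le Cn^{-1/2}$. Moreover, $\mathbb EY^*$ can be estimated in polynomial time with expected absolute error at most $Cn^{-1/2}$.*

The rates under limited computation involve
$$\nu(s)=\begin{cases}2s,&s\le1,\\ 2,&1\le s\le2,\\ s,&s\ge2.\end{cases}$$

**Theorem 2.** *Let Assumptions 1 and 2 hold. Use two-way balance if $s<2$ and local balance if $s\ge2$. This estimator runs in polynomial time. If $d$ is even or $s\ge2$, then*
$$\mathbb E\|\hat F-F^*\|_F\le C(\log n)^2\big(n^{-1/2}+n^{-\nu(s)/d}\big).$$
*Otherwise the bound holds with $d+1$ in place of $d$. For $s\ge2$ it holds throughout the non-additive model, where it is also attained by a moment-based estimator.*

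For Lipschitz responses and even $d\ge6$, this essentially squares the $n^{-1/d}$ bias of nearest-neighbour matching (Abadie and Imbens 2006).

The next theorem applies to every polynomial-time estimator. For an integer $\gamma\ge0$, call the reduced form *$\gamma$-smooth* if the densities of $X$ and $X^*$, on their supports, and all the functions $F(y,\cdot)$ have derivatives of orders $1,\dots,\gamma$ bounded by one. For $\gamma=0$ this is no restriction.

**Theorem 3.** *Let Assumption 3 hold, let $s+2\gamma<d/4$, and let $\eta>0$. No polynomial-time estimator satisfies*
$$\sup\mathbb E\|\hat F-F^*\|_L=O\big(n^{-2(s+2\gamma)/d-\eta}\big),$$
*where the supremum is over distributions that satisfy Assumptions 1 and 2 and have a $\gamma$-smooth reduced form. This remains true in each of the following subcases:*

*(a) $X$ is known to be uniform, and $X^*$ is independent of $X$.*

*(b) $X^*$ results from the known policy that adds $1/2$ to the first covariate whenever it is below $1/2$.*

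Take $s=\gamma=r\ge1$. Then root-$n$ estimation in polynomial time requires $r\ge d/12$, although by Theorem 1 one derivative is statistically enough. Rothe's requirement that smoothness grow linearly with the dimension can therefore not be removed by assuming additivity.

The last result is unconditional, and gives a sharper bound when $s>1$.

**Theorem 4.** *Let $s>0$ and $\eta>0$. Consider the distributions satisfying Assumptions 1 and 2 for which $X$ is uniform and $X^*$ is independent of $X$, with density between $1/2$ and $3/2$. For all large $n$:*

*(i) a U-statistic of order $K_n=n^{o(1)}$ has $\sup(\mathbb E\|\hat F-F^*\|_F^2)^{1/2}\ge n^{-\nu(s)/d-\eta}$;*

*(ii) a moment-based estimator has $\sup\mathbb E\|\hat F-F^*\|_F\ge n^{-\nu(s)/d-\eta}$.*

In two cases, Theorems 2–4 and (2.1) give matching bounds within a single class of estimators.

**Corollary 1.** *Let Assumption 1 hold.*

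*(i) Let $s\le1$, let $d>4s$ be even, and let Assumption 3 hold. In the additive model, the best polynomial-time exponent for the generalized Lorenz curve is exactly $2s/d$.*

*(ii) Let $2\le s\le d/2$. The best exponent of moment-based estimators in $\|\cdot\|_F$ is exactly $s/d$, in both the additive and the non-additive model.*

### 3.3 Source of the Curse

Divide each axis into $D$ intervals, and attach a hidden sign to each interval. Let every individual respond to each covariate through small bumps that carry these signs. Then multiply the $j$th component by a personal sign $\sigma_j$.

If any $d-1$ of the personal signs are independent and fair, the outcome distribution depends on the hidden signs only through the product of $d$ of them. The conditional mean does not depend on them at all. A policy whose density is correlated with this product changes the poverty gap by an amount of order $D^{-s}$. Detecting the change means solving a noisy XOR problem.

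When $s\ge2$, more can be hidden. We replace the personal signs by phases on a circle, and the hidden signs by random smooth functions. The signal then oscillates within each cell at an unknown frequency, so two observations in the same cell reveal almost nothing. For classes II and III, this raises the required sample size from about $D^{d/2}$ to about $D^d$.

## 4 Application to Linear Random Coefficients

Now let
$$Y=\beta'X,\qquad \|\beta\|\le1,\quad\|X\|\le1,\quad\|X^*\|\le1,\tag{4.1}$$
with Euclidean norms in $\mathbb R^p$, where $p\le n$ may grow with $n$. The coefficient vector $\varepsilon=\beta$ has an arbitrary distribution. Assumption 1 is maintained, and $\mathcal Y=[-1,1]$.

In *learning parity with noise* one sees pairs $(q,\zeta)$, with $q$ uniform on $\{0,1\}^k$. Either $\zeta$ is an independent fair sign, or it equals $\prod_jz_j^{q_j}$ for hidden fair signs $z_j$, flipped with probability $1/4$. The algorithm of Blum, Kalai, and Wasserman (2003) solves this in time $2^{O(k/\log k)}$.

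**Assumption 4.** *For every $\eta>0$, no randomized algorithm running in time $\exp(k^{1-\eta})$ distinguishes the two cases with error probabilities tending to zero.*

**Theorem 5.** *In model (4.1) under Assumption 1, with constants depending only on $A$:*

*(i) Some estimator satisfies $\mathbb E\|\hat F-F^*\|_W\le Cn^{-1/2}\log n$.*

*(ii) A polynomial-time estimator satisfies $\mathbb E\|\hat F-F^*\|_W\le C/\log n$. The mean $\mathbb EY^*$ is estimable in polynomial time at rate $n^{-1/2}$.*

*(iii) Under Assumption 4, no polynomial-time estimator has worst-case Wasserstein risk $O((\log n)^{-1-\eta})$, for any $\eta>0$.*

Part (ii) uses polynomial approximation in the manner of Shalev-Shwartz, Shamir, and Sridharan (2011) and Kong and Valiant (2017). Its weights balance sample moments of the covariates. Part (iii) says that this familiar device is essentially the best feasible one.

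## 5 Conclusions

Under unrestricted heterogeneity, additive or linear individual responses make distributional policy effects statistically easy in any dimension. They do not make them computationally easy. This is proved unconditionally for two classes of estimators in the additive model, and under standard conjectures for all polynomial-time estimators in both models.

Some gaps remain. For $s>1$, the bound for all polynomial-time estimators does not match the attained exponent. For odd $d$ and $s<2$, the upper and lower bounds involve $d+1$ and $d$ respectively. Finally, in the additive model our lower bounds extend to the Wasserstein and uniform distances, but our polynomial-time upper bounds cover only $\|\cdot\|_F$ and $\|\cdot\|_L$.

## A Proofs of Theorems and Propositions

### A.1 Proof of (2.1) and Proposition 1

Only the last inequality in (2.1) needs an argument. The indicator of $[-d,y]$ has Fourier coefficients $O(1/(1+|l|))$ on $\mathcal Y$. The terms with $|l|\le n^2$ contribute at most $C\|G\|_F\log n$ to its integral against $G$. The remaining terms have $L_2$ norm $O(1/n)$.

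For the proposition, move the coordinates of $\alpha$ in a common direction within $[0,A]$ until their average is one. The result $w^\circ\in\mathcal W$ satisfies
$$n^{-1}\sum_i|w_i^\circ-\alpha_i|=\Big|n^{-1}\sum_i\alpha_i-1\Big|,$$
which has expectation at most $An^{-1/2}$. Comparing $\hat w$ with $w^\circ$ gives the first bound. Next,
$$\hat F_w(y)-F^*(y)=b_w(y)+\frac1n\sum_iw_i\{\mathbb I\{Y_i\le y\}-F(y,X_i)\}+\frac1n\sum_i\{F(y,X_i^*)-F^*(y)\}.$$
Given all covariates, the first sum has independent, centered, bounded terms. The second has such terms unconditionally. Both have expected $\|\cdot\|_W$ norm $O(n^{-1/2})$, and this norm dominates the other two. $\square$

Two formulas are used repeatedly below. If $f$ is bounded and $\phi(v)=\int_v^df$, Fubini's theorem gives
$$\int_{\mathcal Y}f(y)b_w(y)\,dy=\mathbb E_\varepsilon\,\Delta_w(\phi\circ m(\cdot,\varepsilon)),\tag{A.1}$$
where $\varepsilon$ is a fresh draw. So it suffices to balance one individual at a time.

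Also, $\Delta_\alpha(g)=(P_n-P)(\alpha g)-(P_n^*-P^*)g$, where $P_n$ and $P_n^*$ are the empirical measures. Consider $N$ functions that are bounded by $M$ and vanish outside a set $Q$. Bernstein's maximal inequality (van der Vaart 2000, Lemma 19.33) gives
$$\mathbb E\max_g|\Delta_\alpha(g)|\le CM\Big\{\sqrt{P(Q)\log(2N)/n}+\log(2N)/n\Big\}.\tag{A.2}$$
The criteria $B_0$, $B_1$ and $B_2$ all satisfy the Lipschitz condition of Proposition 1 with $L\le C$.

### A.2 Proof of Theorem 1

By (A.1), $\|b_w\|_W\le B_0(w)$. A univariate Hölder ball of order $s$ has sup-norm metric entropy $O(\delta^{-1/s})$ at scale $\delta$ (van der Vaart and Wellner 1996, Theorem 2.7.1). Hence the class $\{\phi\circ m\}$ and its product with $\alpha$ have entropy $O(\delta^{-1}+\delta^{-1/s})$. The square root of this bound is integrable at zero when $s>1/2$. Dudley's inequality gives $\mathbb EB_0(\alpha)\le Cn^{-1/2}$, and Proposition 1 applies.

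For the mean, minimize by linear programming
$$B(w)=\sum_{j\le d}\ \sum_{\ell\le\log_2n}2^{-\ell s_1}\sum_I|\Delta_w(\mathbb I\{x_j\in I\})|,$$
where $I$ ranges over dyadic intervals of length $2^{-\ell}$. Telescoping the step approximations of each $m_j$ gives $|\Delta_w(m)|\le C\{B(w)+n^{-s_1}\}$. By Cauchy–Schwarz,
$$\mathbb EB(\alpha)\le C\sum_\ell2^{-\ell s_1}(2^\ell/n)^{1/2}\le Cn^{-1/2}.$$
The decomposition in Section A.1 then shows that $n^{-1}\sum_i\hat w_iY_i$ has the stated error. $\square$

### A.3 Proof of Theorem 2

By (A.1), $\|b_w\|_F\le\sup_{\tau,m}|\Delta_w(\phi_\tau\circ m)|$. Note that $\Delta_w$ vanishes on constants for $w\in\mathcal W$.

*Two-way balance.* Write $m=u+v$, where $u$ collects the first $d_1$ components. Let $u_\ell$ and $v_\ell$ be the step functions obtained by evaluating at the centers of dyadic cubes of side $2^{-\ell}$. They approximate $u$ and $v$ to within $C2^{-\ell s_1}$. For $\tau\ne0$,
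$$\phi_\tau(u_\ell+v_\ell)-\phi_\tau(u_{\ell-1}+v_{\ell-1})=i\,\frac{e^{i\tau u_\ell}-e^{i\tau u_{\ell-1}}}{\tau}\,e^{i\tau v_\ell}+i\,e^{i\tau u_{\ell-1}}\,\frac{e^{i\tau v_\ell}-e^{i\tau v_{\ell-1}}}{\tau}.$$
Each term is a function of the row cube times a function of the column cube. One factor has modulus one, and the other has modulus at most $C2^{-\ell s_1}$.

Let $\|M\|_\pm$ be the maximum of $a'Mb$ over sign vectors. Grothendieck's inequality gives $\|M\|_\pm\le\mathrm{SDP}(M)\le2\|M\|_\pm$ (see Alon and Naor 2006). Splitting the factors into real and imaginary parts and summing over $\ell$, we obtain
$$\|b_w\|_F\le C\{B_1(w)+2^{-J_1s_1}\}.$$
The case $\tau=0$ follows by continuity.

The norm $\|M_\ell(\alpha)\|_\pm$ is a maximum over $N$ functions, with $\log N\le C2^{\ell d_1}\le Cn$. So (A.2) gives
$$\mathbb EB_1(\alpha)\le C\sum_{\ell\le J_1}2^{-\ell s_1}(2^{\ell d_1}/n)^{1/2}\le C\log n\,(n^{-1/2}+n^{-s_1/d_1}).$$
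Proposition 1 completes this case.

*Local balance.* Let $m\in\mathcal H(s,d)$. If $|\tau|>n$, then $|\phi_\tau|\le2/n$. Otherwise, rounding $\tau$ to the grid changes $\phi_\tau$ by $O(1/n)$ on $\mathcal Y$. So we may take $\tau$ in the grid.

On each cube of side $2^{-\ell}$, let $p_\ell$ be the Taylor polynomial of $m$ at the center, with rounded coefficients. Put $p_{-1}=0$. Since $s\le d$, we have $|m-p_\ell|\le C2^{-\ell s}$ for $\ell\le J_2$. For large $C_0$, the truncation therefore does not affect $\phi_\tau\circ p_\ell-\phi_\tau\circ p_{\ell-1}$. Telescoping gives
$$\|b_w\|_F\le2B_2(w)+Cn^{-s/d}.\tag{A.3}$$
Each $\mathcal G_Q$ has at most $n^C$ elements. By (A.2) and Cauchy–Schwarz over the cubes,
$$\mathbb EB_2(\alpha)\le C\log n\sum_{\ell\le J_2}2^{-\ell s}(2^{\ell d}/n)^{1/2}\le C(\log n)^2(n^{-1/2}+n^{-s/d}).$$
Proposition 1 again applies.

*A moment-based version.* For a function $w:[0,1]^d\to[0,A]$, define $\bar B(w)$ like $B_2$, with $P(wg)-P^*g$ in place of $\Delta_w(g)$ and with the extra term $|Pw-1|$.

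Start from $w_1=1$. At step $k$, request all the moments in $\bar B(w_k)$. For $g\in\mathcal G_Q$ the error is at most $C2^{-\ell s}(P(Q)/n)^{1/2}$. These bounds sum over cubes to some $e_n\le C\log n\,(n^{-1/2}+n^{-s/d})$.

In each term of $\bar B$, choose the function with the largest reported absolute imbalance, and multiply it by the reported sign. Let $G_k$ be the sum of these functions. Then $|G_k|\le C$ and $P\{(w_k-\alpha)G_k\}\ge\bar B(w_k)-2e_n$. Let $w_{k+1}$ be $w_k-n^{-1/2}G_k$, clipped to $[0,A]$. Clipping does not increase the distance to $\alpha$, so
$$P(w_{k+1}-\alpha)^2\le P(w_k-\alpha)^2-2n^{-1/2}\{\bar B(w_k)-2e_n\}+C/n.$$
Sum over $k\le n$. By convexity, the average $\bar w$ satisfies $\bar B(\bar w)\le2e_n+Cn^{-1/2}$.

Finally, request $\mathbb E[\bar w(X)\mathbb I\{Y\le y\}]$ on a grid of mesh $1/n$, and interpolate by a step function. This expectation is monotone in $y$, so the resulting $\|\cdot\|_W$ error is $O(n^{-1/2})$. The argument for (A.3) bounds the remaining bias by $C\{\bar B(\bar w)+n^{-s/d}\}$. $\square$

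### A.4 Proof of Theorem 3

*The populations.* Fix the following sufficiently smooth piecewise polynomials with rational coefficients:

- a function $\psi:[0,1]\to[0,1]$ that equals one on $[3/8,5/8]$ and vanishes outside $[1/4,3/4]$;
- a function $\omega=\omega_+-\omega_-$, where $0\le\omega_\pm\le1$ have equal integrals $\kappa>0$ and are supported in $[3/8,5/8]^d$ and $(0,1/4)^d$ respectively;
- the density of a symmetric random variable $W$ on $[-1/2,1/2]$.

Write $x_j=(q_j-1+r_j)/D$, with $q_j\in\{1,\dots,D\}$ and $r_j\in[0,1)$. For hidden signs $z$, let $\chi(x)=\prod_jz_{j,q_j}$. Put $a=cD^{-s}$ and $\rho=cD^{-\gamma}$.

Let $\varepsilon=(W,S,\sigma)$ have independent entries. Here $S$ is Bernoulli$(\rho)$, and $\sigma\in\{\pm1\}^d$ has probabilities $2^{-d}(1+\frac12\prod_j\sigma_j)$. Define
$$m(x,\varepsilon)=aW+aS\sum_j\sigma_jz_{j,q_j}\psi(r_j).$$
Under the law $\mathbb P_z$, let $X$ be uniform, and let $X^*$ be independent of $X$ with density $1+\frac12\rho\chi\omega(r)$. Under $\mathbb P_0$, let $\sigma$ and $X^*$ be uniform instead. The law of the data under $\mathbb P_0$ does not depend on $z$.

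For small $c$, Assumptions 1 and 2 hold. The reduced form is $\gamma$-smooth, because derivatives of order $l\ge1$ of the density of $X^*$ and of $F(y,\cdot)$ are $O(\rho D^l)$.

Given $X=x$, the signs $T_j=\sigma_jz_{j,q_j}$ have probabilities
$$2^{-d}\Big(1+\tfrac12\chi(x)\prod_jT_j\Big)\tag{A.4}$$
under $\mathbb P_z$. They are uniform under $\mathbb P_0$.

*The effect.* Let $\phi$ be 1-Lipschitz and $\theta=\mathbb E\phi(Y^*)$. For uniform $T$, define
$$H_r=\phi\Big(aW+a\sum_jT_j\psi(r_j)\Big)-\phi(aW),\qquad A_0(r)=\mathbb EH_r,\qquad A_1(r)=\mathbb E\Big[H_r\prod_jT_j\Big].$$
Both expectations are at most $da$ in modulus. By (A.4),
$$\mathbb E_z[\phi(Y)\mid X=x]=\mathbb E\phi(aW)+\rho\{A_0(r)+\tfrac12\chi A_1(r)\}.$$
Integrate this against the density of $X^*$. We have $\chi^2=1$, while $A_1$ vanishes on the support of $\omega_-$ and is constant on that of $\omega_+$. Therefore
$$\theta_z-\theta_0=\Lambda+O\Big(a\rho\Big|\int\chi\Big|\Big),\qquad \Lambda=\frac{\kappa\rho^2}{4}\,\mathbb E\Big[\phi\Big(aW+a\sum_jT_j\Big)\prod_jT_j\Big].\tag{A.5}$$
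For random $z$, $\mathbb E(\int\chi)^2=D^{-d}$. Since $\gamma<d/2$, the remainder has expectation $o(a\rho^2)$.

Take $\phi(v)=(y_0-v)_+$ with $y_0=-(d-1)a$. Only $T=(-1,\dots,-1)$ contributes to $\Lambda$. Hence $|\Lambda|=\kappa2^{-d-2}a\rho^2$, which is of order $D^{-s-2\gamma}$.

*The reduction.* We turn two XOR pairs into one observation.

1. From $(q,\zeta)$, draw $r$ uniformly and form $X$. Draw $W$ and $S$, and draw $T$ uniformly subject to $\prod_jT_j=\zeta$. Set $Y=aW+aS\sum_jT_j\psi(r_j)$.
2. From a second pair $(q^*,\zeta^*)$, draw $r^*$ with density $1+\rho\zeta^*\omega$ and form $X^*$.

Under the alternative, $\mathbb E[\zeta\mid q,z]=\chi/2$, so the observation has law $\mathbb P_z$. Under the null it has law $\mathbb P_0$. The rounded observation can be simulated in polynomial time with total variation error $n^{-2}$.

Suppose an estimator had the rate excluded by the theorem. Take $n=\lfloor D^{d/2-\eta'}/2\rfloor$, with $\eta'>0$ so small that this rate is $o(D^{-s-2\gamma})$. Run the estimator on $n$ simulated observations and compute $\hat\theta=\int_{-d}^{y_0}\hat F$. The number $\theta_0$ is a known integral of fixed dimension, computable to the required accuracy in polynomial time.

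Reject the null if $|\hat\theta-\theta_0|>|\Lambda|/2$. By Markov's inequality and (A.5), both error probabilities tend to zero. This contradicts Assumption 3 and proves (a).

For (b), compress the first axis by a factor of two and place the response functions on the right half of the cube. On the left half, set the $j=1$ term of the sum to zero. Generate each observation in one of two ways, with equal probability.

- Use step 1, and place the point in the right half.
- Use step 2, and place the point in the left half. Generate its outcome from $W$, $S$ and independent fair signs $T_2,\dots,T_d$.

The second option gives the correct outcome law, because any $d-1$ of the $\sigma_j$ are independent and fair. The policy moves the left half onto the right half, so the density ratio is at most three. The law of $X^*$ is an equal mixture of the two covariate laws in (a). Thus (A.5) holds with $\Lambda/2$ in place of $\Lambda$, and the same test applies. $\square$

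### A.5 Proof of Theorem 4

The first lemma is a standard argument (compare Brennan, Bresler, Hopkins, Li, and Schramm 2021). We include its proof.

**Lemma 1.** *For each $n$, let $\mathbb P_0$ and $\mathbb P_u$, with $u$ random, be laws of one observation. Suppose the likelihood ratios $L_u=d\mathbb P_u/d\mathbb P_0$ are bounded and at least $1/4$. Put $R=\mathbb E_0(L_uL_v)-1$, where $v$ is an independent copy of $u$. Suppose that, for a fixed $\eta'>0$,*
$$(\mathbb E|R|^k)^{1/k}\le k^dn^{-1-\eta'}\quad\text{for all integers }k\ge1.$$
*Suppose also that, for some nonrandom $\tau$ and $\Lambda\ne0$, the functional $\theta=\int_{\mathcal Y}e^{i\tau y}F^*(y)\,dy$ satisfies $\mathbb E|\theta_u-\theta_0-\Lambda|=o(|\Lambda|)$. Then both risks in Theorem 4, maximized over these laws, are eventually at least $|\Lambda|/4$.*

*Proof.* Let $\hat\theta=\int_{\mathcal Y}e^{i\tau y}\hat F(y)\,dy$, and let $r_n$ be the maximal risk.

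(i) Expand $\prod_iL_u(Z_i)=\sum_{\mathcal S}\prod_{i\in\mathcal S}(L_u(Z_i)-1)$ over subsets $\mathcal S$, and average over $u$. The averaged terms are orthogonal under $\mathbb P_0$, with squared norms $\mathbb ER^{|\mathcal S|}$. Those with $|\mathcal S|>K_n$ are orthogonal to $\hat\theta$. By Cauchy–Schwarz,
$$|\mathbb E\,\mathbb E_u\hat\theta-\mathbb E_0\hat\theta|^2\le r_n^2\sum_{k=1}^{K_n}\binom nk\mathbb ER^k\le r_n^2\sum_{k\ge1}(K_n^dn^{-\eta'})^k\le r_n^2$$
for large $n$. The bias under each law is at most $r_n$. Hence $(1-o(1))|\Lambda|\le3r_n$.

(ii) Run the estimator with the exact moments of $\mathbb P_0$. Its requests are then independent of $u$. A request with zero variance under $\mathbb P_0$ has the same mean under every $\mathbb P_u$. Normalize any other request $f$ to have mean zero and variance one under $\mathbb P_0$. For even $k$, with inner products under $\mathbb P_0$ and its powers,
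$$\mathbb E(\mathbb E_uf)^k=\big\langle f^{\otimes k},\mathbb E(L_u-1)^{\otimes k}\big\rangle\le(\mathbb ER^k)^{1/2}.$$
Since $L_u\ge1/4$, we have $\operatorname{Var}_uf\ge1/4$. So the answer is also admissible under $\mathbb P_u$ unless $|\mathbb E_uf|>1/(2\sqrt n)$. That event has probability at most $(4k^dn^{-\eta'})^{k/2}$.

Take $k$ large and fixed, and sum over the polynomially many requests. With probability $1-o(1)$, all answers are admissible under $\mathbb P_u$, so the same output can occur under both laws. The triangle inequality gives $(1-o(1))|\Lambda|\le2r_n$. $\square$

*The case $s\le1$.* Use the laws $\mathbb P_z$ of Section A.4 with $\gamma=0$. By (A.4),
$$L_z=\{1+\chi(X)\lambda(Y,r)\}\{1+\tfrac12\rho\chi(X^*)\omega(r^*)\},\qquad \lambda=\tfrac12\mathbb E_0\Big[\prod_jT_j\,\Big|\,Y,r\Big].$$
Under $\mathbb P_0$, the index $q$ is independent of $(Y,r)$. For independent copies $z$ and $z'$, it follows that $1+R=(1+c_1\Omega)(1+c_2\Omega)$, where $c_1,c_2\in[0,1/4]$ and
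$$\Omega=\prod_j\Big(D^{-1}\sum_lz_{j,l}z'_{j,l}\Big).$$
Thus $|R|\le|\Omega|$, and Khintchine's inequality gives $(\mathbb E|R|^k)^{1/k}\le(k/D)^{d/2}$.

Apply (A.5) to $\phi_\tau$ with $\tau=\pi/(2a)$. Since $\mathbb E[T_je^{i\pi T_j/2}]=i$ and $\mathbb E\cos(\pi W/2)\ge\cos(\pi/4)$, we get $|\Lambda|\ge cD^{-s}$. Lemma 1, with $D=\lceil n^{2(1+\eta')/d}\rceil$ and small $\eta'$, proves the claim.

*The case $s>1$.* It suffices to treat $s\ge2$, since $\mathcal H(2,1)\subset\mathcal H(s,1)$ for $1<s<2$.

We construct a random function whose slope is uncertain at every scale. Let $h=2^{-J}$ with $J\ge1$. Let $\mathcal I$ be the set of dyadic intervals in $[0,2]$ with length between $h$ and $1$. Let $\varphi$ be a smooth probability density, symmetric about $1/2$ and with compact support in $(0,1)$. For $I\in\mathcal I$ with left endpoint $v_0$, put $\varphi_I(v)=\varphi((v-v_0)/|I|)$.

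Let the $\xi_I$ be independent with the triangular density on $[-1,1]$. Their characteristic function $\Phi$ takes values in $[0,1]$ and is integrable. Define
$$u(x)=\frac1{J+1}\sum_{I\in\mathcal I}\xi_I|I|^{s-2}\int_0^2(v-x)_+\,\varphi_I(v)\,dv,\qquad x\in[0,1].\tag{A.6}$$
Then $u''$ is an average over $J+1$ levels of sums of disjoint bumps with height $O(|I|^{s-2})$. So $u\in\mathcal H(s,C)$ always.

**Lemma 2.** *Let $s\ge2$ and $t\ge h^{-s}$, and let $f$ be a fixed measurable function with $|f|\le1$. For every integer $k\ge1$,*
$$\Big(\mathbb E\Big|\int_0^1f(x)e^{2\pi itu(x)}dx\Big|^k\Big)^{1/k}\le CkJ^2h.$$

*Proof.* We may take $k$ even. Expand the power, and split the domain into the $k!$ orderings of its variables. It suffices to prove that, for any signs $\sigma_1,\dots,\sigma_k$,
$$\int_{0<x_1<\dots<x_k<1}\Big|\mathbb E\exp\Big(2\pi it\sum_l\sigma_lu(x_l)\Big)\Big|\,dx\le(CJ^2h)^k.\tag{A.7}$$

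The integrand is a product over $I\in\mathcal I$ of values of $\Phi$. Suppose $I$ lies between $x_l$ and $x_{l+1}$, where $x_{k+1}=2$, and has midpoint $v_I$. The function $\sum_j\sigma_j(v-x_j)_+$ is linear in $v$ on $I$. By the symmetry of $\varphi$, the factor belonging to $I$ is
$$\Phi\Big(\frac{2\pi t|I|^{s-1}}{J+1}\sum_{j\le l}\sigma_j(v_I-x_j)\Big).$$
For fixed $I$ and $x_1,\dots,x_{l-1}$, the integral of this factor over $x_l\in\mathbb R$ is at most
$$CJ/(t|I|^{s-1}).\tag{A.8}$$

We keep at most one factor $\Phi_l$ for each gap, and bound the others by one.

- For $l=k$, keep the factor of $I=[1,2]$.
- For $l<k$ with $x_{l+1}-x_l<2h$, set $\Phi_l=1$.
- Otherwise, let $\delta\ge h$ be the dyadic length with $2\delta\le x_{l+1}-x_l<4\delta$. Keep the factor of the dyadic interval of length $\delta$ just to the right of the one containing $x_l$.

The chosen intervals lie in their respective gaps, so they are distinct.

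Call a dyadic interval of length $h$ a *cell*. Let $\mathcal A_l$ be the supremum, over $x_1,\dots,x_{l-1}$ and over cells $E$, of
$$\int_{x_l\in E,\ x_l<\dots<x_k<1}\ \prod_{j\ge l}\Phi_j\ dx_l\cdots dx_k.$$
By (A.8), $\mathcal A_k\le CJ/t\le CJh^2$.

For $l<k$, split the integral according to the gap after $x_l$. If the gap is below $2h$, then $x_{l+1}$ lies in at most three cells. This part is at most $3h\mathcal A_{l+1}$.

If the gap has scale $\delta$, then for each $x_l$ the point $x_{l+1}$ lies in at most $3\delta/h$ cells. The chosen interval is determined by $E$ and $\delta$, so $\Phi_l$ does not vary with $x_{l+1},\dots,x_k$. Integrate those variables first, and then use (A.8). This part is at most
$$\frac{3\delta}{h}\,\mathcal A_{l+1}\,\frac{CJ}{t\delta^{s-1}}\le CJh\,(h/\delta)^{s-2}\mathcal A_{l+1}\le CJh\,\mathcal A_{l+1}.$$

There are at most $J$ scales, so $\mathcal A_l\le CJ^2h\,\mathcal A_{l+1}$. The left side of (A.7) is therefore at most
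$$h^{-1}\mathcal A_1\le h^{-1}(CJ^2h)^{k-1}\,CJh^2\le(CJ^2h)^k.\qquad\square$$

*The populations.* Let $u_1,\dots,u_d$ be independent copies of (A.6), and put $t=\lceil h^{-s}\rceil$. Write
$$e_u(x)=\exp\Big(2\pi it\sum_ju_j(x_j)\Big).$$
Fix a smooth function $g$ of period one, with $g(v)=v$ on $[0,1/4]$ and $|g'|<1$ on $(1/4,1)$. Let $\varepsilon=U\in[0,1]^d$ have density $1+\frac12\cos(2\pi t\sum_jU_j)$, and define
$$m(x,U)=b\sum_jg(U_j+u_j(x_j)).$$
Assumption 2 holds for a small constant $b>0$.

Under $\mathbb P_u$, let $X$ be uniform, and let $X^*$ be independent of $X$ with density
$$\alpha_u=1+\tfrac14\operatorname{Re}\Big(e_u-\int e_u\Big)\in[1/2,3/2].$$
Under $\mathbb P_0$, let $U$ and $X^*$ be uniform instead.

Put $V_j=U_j+u_j(x_j)$ modulo one, so that $Y=b\sum_jg(V_j)$. Because $t$ is an integer, the density of $V$ given $X=x$ is
$$1+\tfrac12\operatorname{Re}\big(\bar e_u(x)\,e^{2\pi it\sum_jV_j}\big)\tag{A.9}$$
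under $\mathbb P_u$. Under $\mathbb P_0$, $V$ is uniform, so $Y$ is independent of $X$ and its law does not involve $u$. With $N(Y)=\mathbb E_0[e^{2\pi it\sum_jV_j}\mid Y]$, we obtain
$$L_u=\Big\{1+\tfrac12\operatorname{Re}\big(\bar e_u(X)N(Y)\big)\Big\}\,\alpha_u(X^*)\ge\tfrac14.$$

Here $|N|\le1$ and $\mathbb E_0N=0$. Multiplying out $L_uL_v$ gives
$$|R|\le C\Big(\Big|\int e_ue_v\Big|+\Big|\int e_u\bar e_v\Big|+\Big|\int e_u\Big|\Big).$$
Given $v$, each integral is a product of $d$ independent integrals of the form in Lemma 2. Hence
$$(\mathbb E|R|^k)^{1/k}\le(CkJ^2h)^d.\tag{A.10}$$

*The effect.* Take $\tau=-2\pi t/b$. By (A.9),
$$\mathbb E_u[e^{i\tau Y}\mid X=x]=\mathbb E_0e^{i\tau Y}+\tfrac14\{\bar e_u(x)\mu_+^d+e_u(x)\mu_-^d\},\qquad \mu_\pm=\int_0^1e^{2\pi it(\pm v-g(v))}dv.$$
The phase in $\mu_+$ vanishes on $[0,1/4]$ and has nonzero derivative on $(1/4,1)$. The phase in $\mu_-$ has nonzero derivative everywhere. A change of variables and the Riemann–Lebesgue lemma give $\mu_+\to1/4$ and $\mu_-\to0$ as $J\to\infty$.

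Lemma 2, applied with $t$ and with $2t$, shows that $\int e_u$ and $\int e_u^2$ tend to zero in mean. So $\int\alpha_u\bar e_u\to1/8$ in mean, and
$$\mathbb E_ue^{i\tau Y^*}-\mathbb E_0e^{i\tau Y^*}\to4^{-d}/32\quad\text{in mean over }u.$$
Since $\theta=(e^{i\tau d}-\mathbb Ee^{i\tau Y^*})/(i\tau)$, the last condition of Lemma 1 holds with $|\Lambda|\ge c/t\ge ch^s$.

Choose $h$ to be a small multiple of $n^{-(1+\eta')/d}(\log n)^{-2}$, rounded to a power of two. Then (A.10) gives the moment condition of Lemma 1. For small $\eta'$ and large $n$, we have $|\Lambda|/4\ge n^{-s/d-\eta}$. $\square$

### A.6 Proof of Theorem 5

Proposition 1 and (A.1) apply with $\mathcal Y=[-1,1]$.

(i) Minimize $\sup|\Delta_w(\phi(\beta'\cdot))|$, where $\|\beta\|\le1$ and $\phi$ is 1-Lipschitz with $\phi(1)=0$. For points $x_i$ in the unit ball and independent standard normal $N_i$, we have $\mathbb E\|n^{-1/2}\sum_iN_ix_i\|\le1$. By Sudakov's inequality, the linear functions therefore have empirical $L_2$ entropy at most $C\delta^{-2}$, whatever $p$ is. Composition with $\phi$ adds $C\delta^{-1}$.

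Symmetrization and Dudley's inequality, truncated at $\delta=n^{-1/2}$, bound the expected criterion at $\alpha$ by $Cn^{-1/2}\log n$. Proposition 1 gives the claim.

(ii) Minimize
$$B(w)=\Big(\sum_{l=1}^k\|\Delta_w(x^{\otimes l})\|^2\Big)^{1/2}.$$
Its square is a quadratic in $w$ whose coefficients are sums of powers of inner products. So the minimization takes polynomial time. Here $L\le\sqrt k$ and $\mathbb EB(\alpha)\le C(k/n)^{1/2}$.

By Jackson's theorem, each $\phi$ as above is within $C/k$ of a polynomial of degree $k$ on $[-1,1]$. That polynomial is bounded there by $C$. Expanding it in Chebyshev polynomials shows that its monomial coefficients have absolute sum at most $C3^k$. Since $|\Delta_w((\beta'x)^l)|\le B(w)$, the risk is at most
$$C/k+C3^k(k/n)^{1/2}.$$
Take $k=\lceil(\log n)/4\rceil$. For the mean, take $k=1$.

(iii) Given hidden signs $z$, define vectors in $\mathbb R^{2k}$ by
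$$X=k^{-1/2}(1-q_1,q_1,\dots,1-q_k,q_k),\qquad \beta=(2k)^{-1/2}(\sigma_1,\sigma_1z_1,\dots,\sigma_k,\sigma_kz_k).$$
Both have norm one. Let $\sigma$ have probabilities $2^{-k}(1+\frac12\prod_j\sigma_j)$ under the alternative, and let it be uniform under the null. Then $Y=a\sum_jT_j$, where $a=1/(\sqrt2k)$ and $T_j=\sigma_jz_j^{q_j}$.

As in Section A.4, one pair $(q,\zeta)$ yields a draw of $(Y,X)$ by choosing $T$ uniformly subject to $\prod_jT_j=\zeta$. Draws of $X^*$ come from further pairs, keeping only those with $\zeta=1$. With probability tending to one, $5n$ pairs suffice and $z\ne(1,\dots,1)$. The density ratio is then $1+\chi/2$ under the alternative, where $\chi=\prod_jz_j^{q_j}$. It equals one under the null.

The function $\phi(y)=(2a/\pi)\cos\{\pi(k-y/a)/2\}$ is 1-Lipschitz, and $\phi(Y)=(2a/\pi)\prod_jT_j$. So $\mathbb E\phi(Y^*)=0$ under the null. Under the alternative,
$$\mathbb E\phi(Y^*)=\frac{2a}\pi\,\mathbb E\Big[\Big(1+\frac\chi2\Big)\frac\chi2\Big]=\frac a{2\pi}.$$

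Take $n=\lceil\exp(k^{1/(1+\eta/2)})\rceil$. A Wasserstein risk of $O((\log n)^{-1-\eta})$ is then $o(1/k)$. Comparing $\int\phi\,d\hat F$ with $a/(4\pi)$ would distinguish the two cases in time $n^{O(1)}=\exp(O(k^{1/(1+\eta/2)}))$. This contradicts Assumption 4. $\square$
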